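# The Oracle Complexity of Target-based Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing $\frac1n\sum_i\ell_i(X_i\theta)$ when the features $X_i$ are known and only the gradients of the losses $\ell_i$ are expensive. For least squares, surrogates built in the target space can make the number of gradient calls independent of the condition number $\kappa_g$ of the batch features. We determine how far this extends to losses with condition number $\kappa>1$. Under interpolation, the minimax squared error after $T$ calls, over all randomized algorithms, is exactly
$$\Big(1+\frac{4\kappa}{(\kappa-1)^2\kappa_g}\Big)^{-T}.$$
It is attained by a convex combination of the target and parametric surrogates. Consequently, no amount of computation between calls improves on the worst-case complexity of SGD by more than a factor $\kappa^2/(\kappa-1)^2$. We also find the exact rate with any number of calls per batch. For losses that separate over scalar targets, the same bound holds for the usual surrogate methods. Here, however, querying at randomly perturbed targets needs only $\tilde O(\sqrt{\kappa_g})$ calls, and we prove that this exponent is optimal.

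## 1 Introduction

In imitation and reinforcement learning, a loss gradient requires interaction with an environment, while evaluating the model is cheap. Lavington et al. (2023) exploit this with stochastic surrogate optimization (SSO). Each gradient defines a surrogate in the space of model outputs, or *targets*, and many parameter updates are spent on that surrogate. If a gradient costs $\tau$ and the parametric condition number is $\kappa_\theta$, they argue that on least squares SSO replaces the cost $\tau\kappa_\theta$ of stochastic gradient descent (SGD) by $\tau+\kappa_\theta$. They also indicate that the gain extends beyond the squared loss.

We ask whether any algorithm can achieve such a gain for all well-conditioned losses. Later analyses give sufficient conditions for convergence. D'Orazio et al. (2025) assume that the model can realize every target vector in their stochastic result, and Goldshlager et al. (2026) analyze subsampled natural gradient under volume sampling. Lower bounds under interpolation are known up to constant or logarithmic factors (Woodworth and Srebro, 2021; Novoselov et al., 2026). Their sample losses are merely convex, so a sample need not determine the solution. In our setting every batch determines it, and all the ill-conditioning lies in known matrices. Exact complexities are known for a single deterministic function (Drori and Taylor, 2022; Taylor and Drori, 2023; Guille-Escuret et al., 2022), and we use the first two of these works as building blocks. Our contributions are as follows.

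**The optimal surrogate**: In Section 3, we give a closed-form mixture of the target and parametric surrogates and prove that it contracts the error at every step.

**The exact minimax rate**: We prove that no randomized algorithm has a better guarantee, for any horizon and any number of calls per batch (Theorem 3.1). The hard problem is a tensor power of a deterministic hard problem, with one factor for each batch. For SSO, weighted least squares is already this hard (Proposition 3.2). A problem of polynomial size forces $\Omega(\kappa_g)$ calls from every algorithm (Proposition 3.3).

**A square-root law for separable losses**: In Section 4, we show that for separable losses the complexity is $\sqrt{\kappa_g}$, up to logarithmic factors in $\kappa_g$ and the dimension (Theorems 4.1 and 4.2). Thus a cost of $\tau+\kappa_\theta$ is impossible in both settings for every fixed $\kappa>1$.

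## 2 Problem Formulation

Fix $0<\mu<L$ and $\kappa_g\ge1$, and set
$$\kappa=\frac L\mu,\qquad \delta=\frac{\kappa-1}{\kappa+1},\qquad \eta=\frac2{L+\mu}.$$
A *problem* consists of $n$ batches $h_i(\theta)=\ell_i(X_i\theta)$, where $X_i\in\mathbb R^{p\times d}$ and $n,p,d$ are arbitrary. We assume:

1. Each $\ell_i:\mathbb R^p\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth.
2. $\kappa_g^{-1}I\preceq X_i^\top X_i\preceq I$ for all $i$.
3. Some $\theta^*$ with $\|\theta^*\|\le1$ satisfies $\nabla\ell_i(X_i\theta^*)=0$ for all $i$.

This is a favourable regime for SSO: the model is linear, it interpolates, and the surrogates are strongly convex. The problem is *separable* if $\ell_i(z)=\sum_j\ell_{ij}(z_j)$, the structure used by Lavington et al. (2023).

An *algorithm* knows $\mu,L,\kappa_g$ and every $X_i$, and has unlimited computation, memory and randomness. In round $t=1,\dots,T$, it is shown an independent uniform index $i_t$. It then makes $K$ adaptive oracle calls $z\mapsto(\ell_{i_t}(z),\nabla\ell_{i_t}(z))$. Finally it outputs $\hat\theta$. Unless stated otherwise, $K=1$. Larger $K$ models reuse of a batch, as in data echoing (Agarwal et al., 2020).

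Writing $X=X_{i_t}$, the *target* and *parametric* surrogates at $\theta_t$ are
$$\tilde g_t(\theta)=h_{i_t}(\theta_t)+\langle\nabla h_{i_t}(\theta_t),\theta-\theta_t\rangle+\tfrac1{2\eta}\|X(\theta-\theta_t)\|^2,$$
$$\tilde g^p_t(\theta)=h_{i_t}(\theta_t)+\langle\nabla h_{i_t}(\theta_t),\theta-\theta_t\rangle+\tfrac1{2\eta}\|\theta-\theta_t\|^2.$$
Up to the choice of step-size, SSO runs gradient descent on the first and SGD minimizes the second.

*Example*: For least squares, which is the limiting case $\kappa=1$, the minimizer of $\tilde g_t$ is $\theta^*$. One oracle call suffices for every $\kappa_g$.

## 3 General Setting

Let $A_0=0$ and define
$$A_{k+1}=\frac{(1+\kappa^{-1})A_k+2+2\sqrt{(1+A_k)(1+A_k/\kappa)}}{(1-\kappa^{-1})^2},\qquad \delta_K^2=\frac1{1+A_K/\kappa}.$$
The method ITEM of Taylor and Drori (2023) uses $K$ gradients to reduce the distance to the minimizer of a single loss by the factor $\delta_K$. We run it in the target space and transfer the result to the parameters.

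> **Algorithm 1: Mixed surrogate optimization.** Set $\theta_1=0$. In round $t$, with $X=X_{i_t}$:
>
> 1. Run $K$ steps of ITEM on $\ell_{i_t}$ from $X\theta_t$, obtaining $\hat z_t$.
> 2. Let $\theta_{t+1}$ minimize $Q_t(\theta)=\|X\theta-\hat z_t\|^2+\delta_K^2\big(\|\theta-\theta_t\|^2-\|X(\theta-\theta_t)\|^2\big)$.

*Example*: For $K=1$, ITEM is a gradient step of size $\eta$ and $\delta_1=\delta$. Algorithm 1 then minimizes
$$(1-\delta^2)\,\tilde g_t+\delta^2\,\tilde g_t^p .$$
This is a damped Gauss–Newton step (Levenberg, 1944) whose damping does not depend on $\kappa_g$. The mixture has condition number at most $\delta^{-2}$.

### 3.1 Theoretical Results

The following results are proved in Appendix B.

**Theorem 3.1.** *For all $\kappa>1$, $\kappa_g\ge1$ and $K,T\ge1$,*
$$\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\|\hat\theta-\theta^*\|^2=\rho_K^T,\qquad \rho_K:=\Big(1+\frac{A_K}{\kappa\kappa_g}\Big)^{-1}.$$
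*Algorithm 1 satisfies $\|\theta_{t+1}-\theta^*\|^2\le\rho_K\|\theta_t-\theta^*\|^2$ for every sequence of batches. In particular, $\rho_1^{-1}=1+4\kappa/((\kappa-1)^2\kappa_g)$.*

To see where the rate comes from, note that $K$ calls can leave a fraction $\delta_K^2$ of the squared target residual undiscovered. The features can place this fraction in their weakest directions, where it corresponds to a squared parameter error $\kappa_g$ times larger. The tensor construction makes this happen in every round of one fixed problem, in whatever order distinct batches arrive.

For standard methods, quadratic losses suffice. Following Carmon et al. (2020), call a method *zero-respecting* if $\theta_1=0$ and each $\theta_{t+1}$ is supported on the union of the supports of $\nabla h_{i_s}(\theta_s)$, $s\le t$.

**Proposition 3.2.** *For every $n$, there is a problem with diagonal matrices $X_i^\top X_i$ and losses*
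$$\ell_i(z)=\tfrac12\sum_ja_{ij}(z_j-y_{ij})^2,\qquad a_{ij}\in\{\mu,L\},$$
*on which every zero-respecting method has $\|\theta_{T+1}-\theta^*\|^2\ge\rho_1^T$ with probability at least $1-T^2/n$.*

Because $X_i^\top X_i$ is diagonal, this covers SSO with any step-sizes and any number of inner steps. It also covers momentum, and surrogates whose quadratic term uses an independent batch or the whole dataset.

Both constructions have exponential dimension. The linear dependence on $\kappa_g$ does not require this.

**Proposition 3.3.** *Let $q$ be a prime with $100\le q\le\delta^2\kappa_g/1156$, and let $T\le q/8$. Every algorithm has $\mathbb E\|\hat\theta-\theta^*\|^2\ge3/4$ on some problem with $n=p=d=q^2$.*

In this problem $\sum_iX_i^\top X_i$ is a multiple of the identity. The bound therefore also holds for the relative error in the target space.

### 3.2 Limits of Target Optimization

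Each $h_i$ is $(\mu/\kappa_g)$-strongly convex and $L$-smooth. Hence SGD with step-size $2/(L+\mu/\kappa_g)$ contracts the squared error by $(1+y)^{-1}$, where $y=4\kappa\kappa_g/(\kappa\kappa_g-1)^2$. Write $\rho_1=(1+x)^{-1}$. Since $x\ge y$, the largest possible improvement in the worst-case rate is at most
$$\frac{\ln(1+x)}{\ln(1+y)}\le\frac xy\le\Big(\frac\kappa{\kappa-1}\Big)^2 .$$

*Example*: For $\kappa=2$, unlimited surrogate computation saves at most a factor $4$ in oracle calls, however large $\kappa_g$ is.

Further calls on the same batch are far more useful. For fixed $\kappa$, the sequence $A_K$ grows geometrically. Thus $K=\Theta(\log\kappa_g)$ calls per batch are necessary and sufficient for the number of rounds to be independent of $\kappa_g$.

## 4 Separable Setting

For a separable loss, the sign of each partial derivative tells us on which side of the query the optimal target lies. A random perturbation turns this sign into an unbiased estimate of the residual. This is the dithering idea from one-bit sensing (see Knudson et al., 2016).

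Given $\epsilon\in(0,1)$, let $\gamma^2=\epsilon/(d\sqrt{\kappa_g})$ and $b=\ln(1+2/\gamma)$. We discard any zero rows of the features.

> **Algorithm 2: Dithered target optimization.** Set $\theta_1=0$. In round $t$, let $X=X_{i_t}$ have rows $x_j$.
>
> 1. Draw $\xi_j$ with density $\pi_j(\xi)=[2b(|\xi|+\gamma\|x_j\|)]^{-1}$ on $|\xi|\le2\|x_j\|$.
> 2. Query $g=\nabla\ell_{i_t}(X\theta_t+\xi)$ and set $\hat r_j=\operatorname{sign}(\xi_j)\,\mathbf 1[\xi_jg_j<0]/\pi_j(\xi_j)$.
> 3. Let $\theta_{t+1}$ be the projection of $\theta_t+\frac1{4b}(X^\top+\kappa_g^{-1/2}X^+)\hat r$ onto the unit ball.

Here $X^+$ is the pseudoinverse, so the update adds a parametric step to an exact target step. The next two results are proved in Appendix C.

**Theorem 4.1.** *On every separable problem, Algorithm 2 has $\mathbb E\|\theta_{T+1}-\theta^*\|^2\le\epsilon$ once $T\ge2b\sqrt{\kappa_g}\ln(2/\epsilon)$.*

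**Theorem 4.2.** *There is an absolute constant $C$ with the following property. If $\kappa_g\ge C\delta^{-2}T^2\ln^6(2T)$, then every algorithm has $\mathbb E\|\hat\theta-\theta^*\|^2\ge1/40$ on some separable problem with $\ln d\le C\ln^2(2T)$.*

Fix $\kappa>1$ and $\epsilon<1/40$, and allow dimensions up to $\exp(O(\log^2\kappa_g))$. Up to constants, the complexity of separable problems then lies between
$$\sqrt{\kappa_g}/\log^3\kappa_g\qquad\text{and}\qquad\sqrt{\kappa_g}\log^2\kappa_g.$$
Without separability it is $\Theta(\kappa_g)$, by Theorem 3.1 and Proposition 3.3.

## 5 Discussion

Good conditioning of the loss does not let target optimization remove the conditioning of the features from the oracle complexity. Our bounds are worst-case statements about large collections of fixed batches, such as trajectories. They do not cover batches assembled from independently drawn examples, or a prescribed loss such as the logistic loss. It remains to determine whether the exact rate holds in polynomial dimension, and to find the logarithmic factors and the dependence on $\kappa$ in the separable setting.

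## Organization of the Appendix

- A: Definitions and Cited Results
- B: Proofs in the General Setting
- C: Proofs in the Separable Setting
- D: Helper Lemma

## A Definitions and Cited Results

Let $\mathcal F_{\mu,L}$ denote the $\mu$-strongly convex, $L$-smooth functions.

**Fact 1** (Taylor and Drori, 2023, Theorem 3). If $\ell\in\mathcal F_{\mu,L}$ has minimizer $y$, then $K$ steps of ITEM from $z$ return $\hat z$ with $\|\hat z-y\|\le\delta_K\|z-y\|$.

**Fact 2** (Drori and Taylor, 2022, Theorem 3 and the construction proving Theorem 4 and Corollary 4). There is $\phi\in\mathcal F_{\mu,L}$ on $\mathbb R^{K+1}$ with the following properties, in suitable orthonormal coordinates. Its minimizer $x^*\ne0$ has $|x^*_{K+1}|\ge\delta_K\|x^*\|$, and for $1\le j\le K$,
$$x_l=0\ \text{ for all }l\ge j\quad\Longrightarrow\quad\partial_l\phi(x)=0\ \text{ for all }l>j. \tag{1}$$
Their constant is identified with $\delta_K$ in Taylor and Drori (2023, Section 2.3).

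**Fact 3** (Davidson and Szarek, 2001). For a $k\times m$ standard Gaussian matrix with $k\le m$, each of the events $s_{\min}<\sqrt m-\sqrt k-s$ and $s_{\max}>\sqrt m+\sqrt k+s$ has probability at most $e^{-s^2/2}$.

In the lower bounds for all algorithms, we draw the problem at random and fix the algorithm's random seed. Averaging then gives a single hard problem. In Appendix B we also project the output onto the unit ball. This cannot increase the error, and it bounds the squared error by $4$.

## B Proofs in the General Setting

### B.1 Upper Bound in Theorem 3.1

Since $X^\top X\preceq I$, we have $Q_t\ge0$. Fact 1 gives $\|X\theta^*-\hat z_t\|\le\delta_K\|X(\theta^*-\theta_t)\|$, so $Q_t(\theta^*)\le\delta_K^2\|\theta^*-\theta_t\|^2$. The Hessian of $Q_t/2$ is $\delta_K^2I+(1-\delta_K^2)X^\top X$. Therefore
$$\Big(\delta_K^2+\frac{1-\delta_K^2}{\kappa_g}\Big)\|\theta^*-\theta_{t+1}\|^2\le Q_t(\theta^*)-Q_t(\theta_{t+1})\le\delta_K^2\|\theta^*-\theta_t\|^2 .$$
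The claim follows from the identity
$$\rho_K=\frac{\kappa_g\delta_K^2}{\kappa_g\delta_K^2+1-\delta_K^2}. \tag{2}$$
∎

### B.2 Lower Bound in Theorem 3.1

Fix $0<r<\rho_K$, and let $D=\operatorname{diag}(1,\dots,1,\kappa_g^{-1/2})$ act on $\mathbb R^{K+1}$. We first make (1) robust to small perturbations.

**Lemma B.1.** *There are constants $\mu<c<L'<L$ and $\gamma>0$, a convex $(L'-c)$-smooth function $\psi$ on $\mathbb R^{K+1}$, and a unit vector $v$ with $v_{K+1}^2>r$, such that:*

*(a) $Dv$ minimizes $\frac c2\|x\|^2+\psi(x)$.*

*(b) For $1\le j\le K$, if $|x_l|<\gamma$ for all $l\ge j$, then $\psi(x)=\psi(x_1,\dots,x_j,0,\dots,0)$.*

*Proof.* By continuity, choose $\mu<c<\mu'<L'<L$ so that the value of $\rho_K$ for the condition number $L'/\mu'$ exceeds $r$. Take $\phi\in\mathcal F_{\mu',L'}$ from Fact 2. By (2), the unit vector along $D^{-1}x^*$ has squared last coordinate greater than $r$.

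The function $\psi_0=\phi-\frac c2\|\cdot\|^2$ lies in $\mathcal F_{\mu'-c,L'-c}$ and satisfies (1). Let $\Gamma=(L'-c)/(\mu'-c)$ and $\gamma_l=(3\Gamma)^l\gamma$, and define
$$\psi(x)=\min\{\psi_0(x'):|x'_l-x_l|\le\gamma_l\text{ for all }l\}.$$
This is the infimal convolution of $\psi_0$ with the indicator of a box, so it is convex and $(L'-c)$-smooth.

For (b), drop the constraints with $l>j$ and let $x'$ solve the relaxed problem. Then $|x'_j|\le2\gamma_j$. By (1) and smoothness, the gradient of $\psi_0$ in the coordinates $l>j$ at $(x'_1,\dots,x'_j,0,\dots,0)$ has norm at most $(L'-c)|x'_j|$. Strong convexity gives $|x'_l|\le2\Gamma\gamma_j$ for $l>j$. Hence $|x'_l-x_l|\le3\Gamma\gamma_j\le\gamma_l$, and the dropped constraints hold. So $\psi(x)$ equals the relaxed value, which depends only on $x_1,\dots,x_j$.

As $\gamma\to0$, we have $\psi\to\psi_0$ locally uniformly, so the minimizer $y$ of $\frac c2\|\cdot\|^2+\psi$ tends to $x^*$. Fix a small $\gamma$, and put $s=1/\|D^{-1}y\|$ and $v=sD^{-1}y$. Replacing $\psi$ by $s^2\psi(\cdot/s)$ and $\gamma$ by $s\gamma$ proves the lemma. ∎

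**The problem.** Let $\Omega=\{1,\dots,K+1\}^n$. Parameters and targets have one block in $\mathbb R^N$ for each $\omega\in\Omega$. The matrix $X_i$ multiplies block $\omega$ by $D_{\omega_i\omega_i}$, so Assumption 2 holds.

As in Woodworth and Srebro (2016), we hide the relevant directions at random. Draw independent uniform unit vectors $u_\omega\in\mathbb R^N$ and set
$$\theta^*_\omega=\Big(\prod_{i=1}^nv_{\omega_i}\Big)u_\omega .$$
Then $\|\theta^*\|=1$.

An *$i$-line* $\Lambda$ is a set of $K+1$ indices that agree outside position $i$, ordered by $\omega_i$. The $i$-lines partition $\Omega$. The number $s_\Lambda=\prod_{k\ne i}v_{\omega_k}$ is the same for all $\omega\in\Lambda$, and $\sum_\Lambda s_\Lambda^2=1$. Summing over the $i$-lines with $s_\Lambda\ne0$, define
$$\Psi_i(z)=\sum_\Lambda s_\Lambda^2\,\psi\Big(\big(\langle u_\omega,z_\omega\rangle/s_\Lambda\big)_{\omega\in\Lambda}\Big).$$
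The linear forms here are orthonormal, so $\Psi_i$ is convex and $(L'-c)$-smooth. Since $(X_i\theta^*)_\omega=s_\Lambda(Dv)_{\omega_i}u_\omega$, property (a) shows that $X_i\theta^*$ minimizes $\frac c2\|z\|^2+\Psi_i(z)$.

To handle queries of large norm, set
$$\ell_i(z)=\tfrac c2\|z\|^2+\chi(\ln\|z\|)\,\Psi_i(z).$$
Here $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$, vanishes on $[\ln R,\infty)$, and has $|\chi'|,|\chi''|\le\beta$. Such a function exists for every $\beta>0$ if $R$ is large enough.

For $\|z\|\ge1$ we have $|\Psi_i(z)|=O(\|z\|^2)$ and $\|\nabla\Psi_i(z)\|=O(\|z\|)$, with constants depending only on $\psi$. The gradient of $\ell_i$ is locally Lipschitz, and almost everywhere
$$\nabla^2\ell_i=cI+\chi\nabla^2\Psi_i+O(\beta)$$
in operator norm. Since $\mu<c$ and $L'<L$, a small $\beta$ gives $\ell_i\in\mathcal F_{\mu,L}$, with $R$ independent of $N$. The minimizer is still $X_i\theta^*$, because its norm is at most $1$.

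**What the oracle reveals.** Condition on distinct indices $i_1,\dots,i_T$, an event of probability at least $1-T^2/n$. Put $\Omega_0=\Omega$ and
$$\Omega_t=\{\omega:\omega_{i_1}=\dots=\omega_{i_t}=K+1\},\qquad H_{t,j}=\{\omega\in\Omega_{t-1}:\omega_{i_t}\ge j\}.$$
These sets decrease with time, and $H_{t,K+1}=H_{t+1,1}=\Omega_t$. Because $i_t$ is new, $\Omega_{t-1}$ is a union of $i_t$-lines.

Consider a *censored* oracle that answers call $j$ of round $t$ after replacing $u_\omega$ by $0$ for all $\omega\in H_{t,j+1}$. In the censored run, the query $z$ of this call is independent of $(u_\omega)_{\omega\in H_{t,j}}$. The output is independent of $(u_\omega)_{\omega\in\Omega_T}$, so its expected squared error is at least
$$\sum_{\omega\in\Omega_T}\|\theta_\omega^*\|^2=v_{K+1}^{2T}\ge r^T.$$

Let $s$ be the smallest nonzero $|s_\Lambda|$. The censored answer is correct if $\|z\|\ge R$. By (b), it is also correct if $|\langle u_\omega,z_\omega\rangle|<\gamma s$ for all $\omega\in H_{t,j}$, since the two losses then agree near $z$. Given a query with $\|z\|<R$,
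$$\mathbb E\sum_{\omega\in H_{t,j}}\langle u_\omega,z_\omega\rangle^2\le R^2/N.$$
By Markov's inequality, the true and censored runs differ with probability at most $TKR^2/(N\gamma^2s^2)$. Hence
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\Big(1-\frac{T^2}n\Big)\Big(r^T-\frac{4TKR^2}{N\gamma^2s^2}\Big).$$
Let $N\to\infty$, then $n\to\infty$, and then $r\uparrow\rho_K$. ∎

### B.3 Proof of Proposition 3.2

Use $X_i$ and $\theta^*$ from B.2 with $K=N=1$, all $u_\omega=1$, and $v=(\sqrt{1-\rho_1},\sqrt{\rho_1})$. By (2), $Dv$ is parallel to $(\sqrt{1-\delta^2},\delta)$. The matrix
$$M=\frac1\eta\begin{pmatrix}1+\delta^2&-\delta\sqrt{1-\delta^2}\\-\delta\sqrt{1-\delta^2}&1-\delta^2\end{pmatrix}$$
has eigenvalues $\mu$ and $L$, and $(MDv)_2=0$. Summing over the $i$-lines, set
$$\ell_i(z)=\tfrac12\sum_\Lambda(z_\Lambda-s_\Lambda Dv)^\top M(z_\Lambda-s_\Lambda Dv).$$

If $\theta$ vanishes on an $i$-line, then $\nabla h_i(\theta)$ vanishes at the second index of that line. When $i_1,\dots,i_T$ are distinct, induction shows that $\theta_{t+1}$ and the first $t$ gradients vanish on $\Omega_t$. The final squared error is thus at least $v_2^{2T}=\rho_1^T$.

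Finally, rotate each pair of targets to diagonalize $M$. This gives losses of the stated form and changes neither $h_i$ nor $X_i^\top X_i$. ∎

### B.4 Proof of Proposition 3.3

Index the coordinates by the points of $\mathbb F_q^2$ and the batches by its $q^2$ non-vertical lines. Let $X_i$ be diagonal, with entries $1$ on line $i$ and $\kappa_g^{-1/2}$ elsewhere. Draw $\theta^*$ uniformly from $\{\pm1/q\}^d$.

Let $y_i=X_i\theta^*$, and let $\tilde y_i$ equal $\theta^*$ on line $i$ and zero elsewhere. Then $\|y_i-\tilde y_i\|\le\kappa_g^{-1/2}$. Lemma D.1 gives a loss $\ell_i$ minimized at $y_i$ that answers as $\frac1{2\eta}\|z-\tilde y_i\|^2$ whenever $\|z-\tilde y_i\|^2\ge1/(4q)$.

Run the algorithm on these quadratics instead. It sees $\theta^*$ only on the sampled lines, so its expected squared error is at least $1-T/q\ge7/8$.

Two distinct lines share at most one point, so a new line contains at least $7q/8$ unseen points. Given the query $z$, each such point $c$ independently has $z_c\theta^*_c\le0$ with probability at least $1/2$. By Hoeffding's inequality, at least $q/4$ of them do, except with probability $e^{-q/13}$. In that case $\|z-\tilde y_i\|^2\ge1/(4q)$.

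Including the chance of a repeated line, the two runs differ with probability at most $1/128+(q/8)e^{-q/13}<0.02$. The true expected squared error is at least $7/8-0.08>3/4$. ∎

## C Proofs in the Separable Setting

### C.1 Proof of Theorem 4.1

Condition on $\theta_t$ and $i_t$. Write $e=\theta^*-\theta_t$ and $r=Xe$, so that $|r_j|\le2\|x_j\|$. The derivative $g_j$ has the sign of $\xi_j-r_j$. Hence $\xi_jg_j<0$ exactly when $\xi_j$ lies strictly between $0$ and $r_j$. It follows that $\mathbb E\hat r_j=r_j$ and
$$\mathbb E\hat r_j^2=\int_0^{|r_j|}2b(\xi+\gamma\|x_j\|)\,d\xi\le b(2r_j^2+\gamma^2\|x_j\|^2).$$

The matrix $W=X^\top+\kappa_g^{-1/2}X^+$ has $\|W\|\le2$ and $\langle e,Wr\rangle=\|r\|^2+\kappa_g^{-1/2}\|e\|^2$. Also $\sum_j\|x_j\|^2\le d$. Since projection does not increase the error,
$$
\begin{aligned}
\mathbb E\|\theta_{t+1}-\theta^*\|^2&\le\|e\|^2-\frac{\|r\|^2+\kappa_g^{-1/2}\|e\|^2}{2b}+\frac{2\|r\|^2+\gamma^2d}{4b}\\
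&=\Big(1-\frac1{2b\sqrt{\kappa_g}}\Big)\|e\|^2+\frac{\gamma^2d}{4b}.
\end{aligned}
$$
Unrolling this recursion bounds the final expected squared error by $\exp(-T/(2b\sqrt{\kappa_g}))+\gamma^2d\sqrt{\kappa_g}/2\le\epsilon$. ∎

### C.2 Proof of Theorem 4.2

We place Gaussian parameters on a tree. A target is revealed exactly only when a query lands close to it. The children of a node can then absorb a change in that node without altering any exactly revealed target.

**Step 1: The problem.** Set
$$J=\lceil\log_2(300T)\rceil,\qquad m=64TJ,\qquad n=100T^2,\qquad\nu=2^{-14}.$$
The coordinates are the nodes at levels $1,\dots,J$ of a complete $m$-ary tree, so $d\le2m^J$ and $\ln d=O(J^2)$. Write $\theta_{[c]}\in\mathbb R^m$ for the entries at the children of $c$, taken to be zero if $c$ is a leaf. Write $\theta_{[0]}$ for the entries at level $1$. Define
$$B=\sqrt{2\ln(200T(J+1)d)}=O(J),\qquad\lambda=\frac{\nu\delta^2}{85^2B^2Tm},\qquad\sigma_j^2=\nu^{j-1}m^{-j}.$$

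Draw $\theta_c^*\sim N(0,\sigma_j^2)$ independently for each node $c$ at level $j$. Chebyshev's inequality gives $\|\theta^*\|\le2$ with probability at least $0.99$.

For batch $i$, draw $V_i\in\mathbb R^{J\times m}$ with independent $N(0,1/m)$ entries. The map $\theta\mapsto y=X_i\theta$ has $J+1$ rows for each node $c$ at level $j$:
$$(y_{c,1},\dots,y_{c,J})=V_i\big(\theta_{[c]}+m^{-j/2}\theta_{[0]}\big),\qquad y_{c,0}=\sqrt\lambda\,\theta_c+\sum_{g=1}^Jy_{c,g}. \tag{3}$$
For each level-$j$ row of each batch, let $y$ be its value at $\theta^*$. Let $\tilde y=y+\xi$, with independent noise $\xi\sim N(0,T\lambda\sigma_j^2)$. Give this row the scalar loss that Lemma D.1 associates with $(y,\tilde y)$.

If $\|V_i\|\le2$, then (3) and the Cauchy–Schwarz inequality give
$$\frac\lambda{J+1}\|\theta\|^2\le\|X_i\theta\|^2\le\big(2+8(J+1)(2J+1)\big)\|\theta\|^2 .$$
The ratio of these constants is $O(T^2J^6/\delta^2)$, which is at most $\kappa_g$ for large $C$. The change $\ell\mapsto s^{-2}\ell(s\,\cdot)$ preserves $\mathcal F_{\mu,L}$, so we may normalize the features and halve $\theta^*$ at the end.

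With probability at least $0.99$, the sampled indices are distinct, all $\|V_i\|\le2$, and the following holds.

> **(F)** For every set $S$ of at least $63m/64$ coordinates and all $a_1,\dots,a_T\in\mathbb R^J$, some $w\in\mathbb R^m$ supported on $S$ has $V_{i_s}w=a_s$ for all $s$ and $\|w\|^2\le9\sum_s\|a_s\|^2$.

Indeed, a repeated index has probability at most $1/200$. By Fact 3, some norm exceeds $2$ with probability at most $ne^{-m/3}$. Stack the sampled matrices and keep $63m/64$ given columns. Fact 3 shows that the result has smallest singular value at least $\sqrt{63/64}-\frac18-\frac12>\frac13$, except with probability $e^{-m/8}$. There are at most $(64e)^{m/64}$ choices of columns, so (F) fails with probability at most $e^{-m/25}$.

Fix indices and matrices with these properties.

**Step 2: A Gaussian experiment.** After the query $z$ of a round, reveal $\tilde y$ for every row of the batch. Say that a level-$j$ row is *hit* if its query coordinate is at distance less than
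$$\Theta_j:=17B\sqrt{T\lambda}\,\sigma_j/\delta=\tfrac15\nu^{j/2}m^{-(j+1)/2}$$
from $\tilde y$. Next reveal $y$ for every hit row. Answer the query using the true loss on hit rows and $\frac1{2\eta}(z-\tilde y)^2$ on the others.

With probability at least $0.99$, all noises in the sampled batches are within $B$ standard deviations of zero. By Lemma D.1, all answers are then correct. We analyze this experiment from now on.

Every revealed number is a linear function of $(\theta^*,\xi)$, and the choice of function depends only on numbers revealed earlier. The conditional law of $(\theta^*,\xi)$ is therefore Gaussian, as if the functions had been fixed in advance. Let $\Sigma$ be the prior covariance. If all revealed functions vanish on a direction $U$, then every linear function $f$ has conditional variance
$$\operatorname{Var}(f)\ge\frac{f(U)^2}{U^\top\Sigma^{-1}U}. \tag{4}$$
This holds because, after whitening, the conditional covariance is the orthogonal projection onto the common kernel of the revealed functions.

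**Step 3: Directions that remain hidden.** After $t$ rounds, define *free* nodes from the leaves upward.

- A leaf is free if its row $0$ has never been hit.
- An inner node is free if at most $m/64$ of its children are not free, and in each round so far at least one of its rows $1,\dots,J$ was not hit.

Time $t$ is *good* if at most $m/64$ level-$1$ nodes are not free. Time $0$ is good.

Suppose $t$ is good. Let $w$ be supported on the free level-$1$ nodes and satisfy $V_{i_s}w=0$ for $s\le t$. We extend $u_{[0]}=w$ down the tree to a vector $u$ supported on free nodes.

For a non-free node $c$, set $u_{[c]}=0$. For a free inner node $c$, choose for each $s\le t$ a row $g(s)\ge1$ that was not hit in round $s$. By (F), choose $u_{[c]}$ supported on the free children with
$$V_{i_s}u_{[c]}=\begin{cases}-\sqrt\lambda\,u_c\,e_{g(s)},&s\le t,\\0,&s>t,\end{cases}\qquad\|u_{[c]}\|^2\le9T\lambda u_c^2 .$$

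By (3), for $s\le t$ the vector $X_{i_s}u$ has at most one nonzero entry per node. This entry has size $\sqrt\lambda|u_c|$ and lies in a row that was not hit: row $g(s)$ for an inner node, and row $0$ for a leaf. Complete $u$ to a direction $U$ by giving it noise components $-X_{i_s}u$ for $s\le t$ and zero otherwise. All revealed functions vanish on $U$.

Let $E_j=\sigma_j^{-2}\sum_{c\text{ at level }j}u_c^2$. Then $E_1=m\|w\|^2$ and
$$E_{j+1}\le(9T\lambda m/\nu)E_j\le E_j/2.$$
The noise components at level $j$ contribute at most $E_j$ to $U^\top\Sigma^{-1}U$. Hence
$$U^\top\Sigma^{-1}U\le4m\|w\|^2. \tag{5}$$

**Step 4: Few nodes lose their freedom.** Let $t<T$ be good, and let $a\in\mathbb R^J$ be a unit vector. By (F), we can choose $w$ as above with $V_{i_{t+1}}w=a$ and $\|w\|\le3$. For a node $c$ at level $j$, the vector $(\tilde y_{c,g})_{g\ge1}$ of round $t+1$ takes the value $m^{-j/2}a$ on $U$. Since $a$ is arbitrary, (4) and (5) show that its conditional covariance is at least $m^{-j-1}I/36$.

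The next query is determined by the past. Bounding the Gaussian density by its maximum, all $J$ of these rows are hit with probability at most
$$\Big(\frac{12\,\Theta_j\,m^{(j+1)/2}}{\sqrt{2\pi}}\Big)^J\le\nu^{J/2}.$$

For a leaf $c$, take $a=e_1$. We have $u_c^2\le\sigma_J^2E_1\le9m^{1-J}$, so $\tilde y_{c,0}$ takes a value at least $m^{-J/2}(1-3\sqrt{\lambda m})\ge m^{-J/2}/2$ on $U$. Its conditional standard deviation is at least $m^{-(J+1)/2}/12$. Row $0$ is thus hit with probability at most $2\nu^{J/2}$.

Stop at the first time that is not good, or at time $T$. Let $p_j$ be the largest probability that a given level-$j$ node is not free at the stopping time. A union bound over rounds and Markov's inequality give
$$p_J\le2T\nu^{J/2},\qquad p_j\le T\nu^{J/2}+64p_{j+1}\quad(j<J).$$
Therefore some time fails to be good with probability at most
$$64p_1\le3T(64\sqrt\nu)^J=3T2^{-J}\le0.01.$$

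**Step 5: The final error.** Suppose time $T$ is good. The vectors $w$ allowed in Step 3 form a subspace of dimension at least $63m/64-TJ=31m/32$. Let $P$ be its orthogonal projection. Applying (4) and (5) with $w=Pa$, for arbitrary $a\in\mathbb R^m$, shows that the conditional covariance of $\theta^*_{[0]}$ is at least $P/(4m)$.

By Anderson's inequality (Anderson, 1955), adding an independent vector to a centred Gaussian cannot increase its probability of lying in a centred ball. Together with Chebyshev's inequality and $m\ge576$, this gives the conditional bound
$$\Pr\big(\|\hat\theta-\theta^*\|^2<\tfrac18\big)\le\Pr\big(\chi^2_{31m/32}<m/2\big)\le10/m<0.02 .$$

Collect the failure probabilities, normalize the features and halve $\theta^*$. With probability at least $0.9$, the resulting problem satisfies Assumptions 1–3 and the squared error in the true run is at least $1/32$. Hence some fixed problem satisfying the assumptions has expected squared error at least $0.9/32>1/40$. ∎

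## D Helper Lemma

**Lemma D.1.** *For all $y,\tilde y\in\mathbb R^p$, there is $\ell\in\mathcal F_{\mu,L}$, determined by $(y,\tilde y)$ and minimized at $y$, whose value and gradient agree with those of $\frac1{2\eta}\|z-\tilde y\|^2$ whenever $\|z-\tilde y\|\ge17\|y-\tilde y\|/\delta$.*

*Proof.* Let $w=y-\tilde y$. If $w=0$, take the quadratic itself. Otherwise put $r=16\|w\|/\delta$ and
$$\ell(z)=\frac1\eta\Big[\tfrac12\|z-\tilde y\|^2-\langle w,z-y\rangle\,\varphi(z-y)\Big],\qquad\varphi(x)=\big(1-\|x\|^2/r^2\big)_+^2 .$$
The function $\varphi$ is continuously differentiable, with $\|\nabla\varphi\|\le4/r$ and, almost everywhere, $\|\nabla^2\varphi\|\le8/r^2$. Hence the Hessian of $\langle w,x\rangle\varphi(x)$ has norm at most $16\|w\|/r=\delta$. Since $(1-\delta)/\eta=\mu$ and $(1+\delta)/\eta=L$, we get $\ell\in\mathcal F_{\mu,L}$.

Moreover, $\nabla\ell(y)=(w-w)/\eta=0$. Finally, $\|z-\tilde y\|\ge17\|w\|/\delta$ implies $\|z-y\|\ge r$, where $\varphi(z-y)$ and its gradient vanish. ∎
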